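# Necessary and Sufficient Control Conditions for a Viscosity Method with Operator Relaxation for Infinite Families of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity method of Wang and Guo (2011) for infinitely many generalized equilibrium problems and finitely many nonexpansive mappings, allowing the resolvent parameters to change at every step. The method has viscosity weights $\varepsilon_n$ and a relaxation term $\delta_nB$, where $B$ is a positive self-adjoint operator. We determine exactly which sequences $\{\varepsilon_n\}\subset(0,1)$ and $\{\delta_n\}\subset[0,1]$ give strong convergence to the solution of the associated variational inequality for all admissible data in all real Hilbert spaces. The main condition bounds the cost of splitting $\{\delta_n\}$ into a part measured by its sum of squares and a part measured by its total variation. If it fails, the iterates are unbounded for some infinite-dimensional problem with varying resolvent parameters. For fixed resolvent parameters, the conditions remain sufficient, and the orders $\delta_n^2=o(\varepsilon_n)$ and $|\delta_{n+1}-\delta_n|=o(\varepsilon_n)$ are sharp. An application to multiobjective optimization is included.

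## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and $F(T)$ denotes its fixed-point set. A *contraction* is a mapping with Lipschitz constant $\kappa\in[0,1)$. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. For $G:C\times C\to\mathbb R$ and $A_0:H\to H$, put
$$EP(G,A_0)=\{x\in C: G(x,y)+\langle A_0x,y-x\rangle\ge0\ \ \forall y\in C\}.$$

In 2006, Marino and Xu [1] studied the iteration
$$x_{n+1}=\varepsilon_n\gamma f(x_n)+(I-\varepsilon_nA)Tx_n,$$
where $f$ is a contraction. Under suitable conditions its limit is the point $x^*\in\Omega=F(T)$ satisfying
$$\langle(A-\gamma f)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$
In 2007, S. Takahashi and W. Takahashi [2] combined viscosity steps with equilibrium resolvents $T_{r_n}$. For nonexpansive mappings $T_1,\dots,T_N$, let
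$$U_{n,0}=I,\qquad U_{n,k}=\lambda_{n,k}T_kU_{n,k-1}+(1-\lambda_{n,k})I,\qquad W_n=U_{n,N}.$$
Colao, Marino and Xu [3] obtained strong convergence of
$$x_{n+1}=\varepsilon_n\gamma f(x_n)+\beta x_n+((1-\beta)I-\varepsilon_nA)W_nT_{r_n}x_n.$$

In 2011, Wang and Guo [4] passed to infinitely many equilibrium problems and replaced the scalar $\beta$ by an operator $\delta_nB$. Their method is the case $r_{n,i}=r_i$ of
$$\begin{aligned}z_n&=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\,T^i_{r_{n,i}}(I-r_{n,i}A_i)x_n,\\ x_{n+1}&=\varepsilon_n\gamma f(x_n)+\delta_nBx_n+(I-\delta_nB-\varepsilon_nA)W_nz_n,\end{aligned}\tag{1.2}$$
where $T^i_r$ is the resolvent of $G_i$. Their Theorem 3.1 asserts convergence to the solution of (1.1) on
$$\Omega=\bigcap_{k=1}^NF(T_k)\cap\bigcap_{i=1}^\infty EP(G_i,A_i).$$
It assumes, among other things, that $\{\varepsilon_n\}$ and $\{\delta_n\}$ have bounded variation and that $\lambda_{n+1,k}-\lambda_{n,k}\to0$. Its hypothesis on $B$ needs correction (Remark 3.4).

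Without operator relaxation, variation conditions are now known to be unnecessary. Aoyama and Kohsaka [5] treated viscosity iterations for suitable sequences of strongly quasinonexpansive mappings, asking of the weights only that $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. Recently, Sulaver treated oscillating $W$-mappings [6] and vanishing resolvent parameters [7]. These theorems do not cover (1.2), since $I-(I-\delta_nB)(I-S)$ need not be quasinonexpansive even when $S$ is firmly nonexpansive.

Two known techniques bear on such a term. One regards it as a change of metric. Combettes and Vũ [8] and Glaudin [9] allow changes of metric that are summable in a one-sided sense. The other regards it as a relative error. Han and He [10] allow square-summable relative errors in the proximal point algorithm. For its anchored version, Tian and Wang [11] allow relative errors whose squares are summable or are $o(\varepsilon_n)$. All of these are sufficient conditions.

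In this paper we find the exact condition for (1.2). By an *interval* we mean a finite set $J=\{m,\dots,l\}$ of positive integers. Put
$$E(J)=\sum_{n\in J}\varepsilon_n,\qquad K(J)=\min_{b_m,\dots,b_l\in\mathbb R}\Big\{\sum_{n=m}^l(\delta_n-b_n)^2+\sum_{n=m+1}^l|b_n-b_{n-1}|\Big\}.\tag{1.3}$$
The second quantity is the minimum of the discrete Rudin–Osher–Fatemi functional [12]. For $\delta\in[0,1]$, consider the conditions

- **(C1)** $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$;
- **(C2)** $\displaystyle\lim_{m\to\infty}\ \sup\Big\{\sum_{n\in J}\varepsilon_n|\delta_n-\delta|:\ \min J\ge m,\ E(J)\le1\Big\}=0$;
- **(C3)** $\sup_J\{K(J)-\eta E(J)\}<\infty$ for every $\eta>0$.

We prove that (C1)–(C3) hold if and only if, for all data admissible in the sense of Section 3, the sequence (1.2) converges strongly to the point $x^*\in\Omega$ satisfying
$$\langle(I-\delta B)^{-1}(A-\gamma f)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.4}$$
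For $\delta=0$ this is (1.1). For $\delta>0$, admissibility includes strong monotonicity of the operator in (1.4).

The sufficiency proof combines the two techniques above. The main new point is the necessity of (C3). We convert the dual solution of (1.3) into resolvent parameters, with no prescribed upper bound, that amplify the iterates exponentially in $K(J)$. For fixed resolvent parameters we do not claim that (C3) is necessary, but we show that convergence can fail at the critical order.

## 2. Preliminaries

A mapping $A_0$ is *$k$-inverse-strongly monotone* if $\langle A_0x-A_0y,x-y\rangle\ge k\|A_0x-A_0y\|^2$ for all $x,y$. We allow $k=\infty$ when $A_0=0$. The mapping $I-rA_0$ is nonexpansive for $0<r<2k$.

If $\Phi$ is Lipschitz and strongly monotone and $\Omega$ is nonempty, closed and convex, then $P_\Omega(I-t\Phi)$ is a contraction for small $t>0$. Hence the variational inequality for $\Phi$ on $\Omega$ has exactly one solution.

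**Lemma 2.1** (see [13]). *Let $G:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:*

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) *$G(x,\cdot)$ is convex and lower semicontinuous.*

*For $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ with $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

It follows from the definition that $F(T_r(I-rA_0))=EP(G,A_0)$.

**Lemma 2.2** (see [14]). *If $T:H\to H$ is nonexpansive, then $F(T)$ is closed and convex. If $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $y\in F(T)$.*

We make the following assumptions on the constraints and the inner parameters of (1.2).

- **(D1)** The $T_k:H\to H$ are nonexpansive, the $G_i$ satisfy (A1)–(A4), each $A_i:H\to H$ is $k_i$-inverse-strongly monotone, and $\Omega\ne\emptyset$.
- **(D2)** $1=\alpha_0>\alpha_1>\cdots>0$ and $\lambda_{n,k}\in[\lambda',\lambda'']\subset(0,1)$. For each $i$, $\inf_nr_{n,i}>0$ and $\sup_nr_{n,i}/(2k_i)<1$.

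The $A_i$ are defined on $H$ because $x_n$ may leave $C$. By Lemma 2.2, $\Omega$ is closed and convex. Write
$$\omega_i=\alpha_{i-1}-\alpha_i,\quad R_{n,i}=T^i_{r_{n,i}}(I-r_{n,i}A_i),\quad Z_n=\alpha_nI+\sum_{i=1}^n\omega_iR_{n,i},\quad S_n=W_nZ_n.$$
The next lemma is of a standard kind; compare [5, 6].

**Lemma 2.3.** *Under* (D1) *and* (D2), *the following hold.*

- (S1) *There is $\nu>0$ such that $\|S_nx-p\|^2\le\|x-p\|^2-\nu\|x-S_nx\|^2$ for all $n$, $x\in H$ and $p\in\Omega$.*
- (S2) *If $n_j\to\infty$, $y_j\rightharpoonup y$ and $y_j-S_{n_j}y_j\to0$, then $y\in\Omega$.*

*Proof.* Put $e=r_{n,i}(A_ix-A_ip)$. Firm nonexpansiveness and inverse-strong monotonicity give
$$\|R_{n,i}x-p\|^2\le\|x-p-e\|^2-\|x-R_{n,i}x-e\|^2\le\|x-p\|^2-\nu_i\|x-R_{n,i}x\|^2,$$
where $\nu_i=\frac12\min\{1,\inf_n(2k_i/r_{n,i}-1)\}>0$.

Let $z=Z_nx$, $t_k=T_kU_{n,k-1}z-z$, $t_0=0$ and $d_k=\|z-p\|^2-\|U_{n,k}z-p\|^2$. The identity for the squared norm of a convex combination gives
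$$d_k\ge\lambda_{n,k}d_{k-1}+\lambda_{n,k}(1-\lambda_{n,k})\|t_k\|^2.$$
Applying the same identity to $z$, we obtain
$$\|x-p\|^2-\|S_nx-p\|^2\ge\sum_{i=1}^n\omega_i\nu_i\|x-R_{n,i}x\|^2+\omega_1\|R_{n,1}x-z\|^2+(\lambda')^N(1-\lambda'')\sum_{k=1}^N\|t_k\|^2.\tag{2.1}$$
Since $\|x-S_nx\|\le\|x-R_{n,1}x\|+\|R_{n,1}x-z\|+\|t_N\|$, (S1) follows.

For (S2), take $x=y_j$ and $n=n_j$. The left side of (2.1) tends to zero, so $Z_{n_j}y_j-y_j\to0$. Also $\|z-T_kz\|\le\|t_k\|+\|t_{k-1}\|\to0$. Hence $y\in F(T_k)$ for each $k$.

Fix $i$ and put $u_j=R_{n_j,i}y_j$. By (2.1), $u_j-y_j\to0$, and therefore
$$e_j:=A_iy_j-A_iu_j+(u_j-y_j)/r_{n_j,i}\to0.$$
For a fixed $\rho\in(0,2k_i)$, the definition of the resolvent gives $u_j=T^i_\rho(u_j-\rho A_iu_j-\rho e_j)$. Thus $\|u_j-T^i_\rho(I-\rho A_i)u_j\|\le\rho\|e_j\|\to0$, and Lemma 2.2 yields $y\in EP(G_i,A_i)$. ∎

The following convergence principle allows operator relaxations $D_n$ that need not commute or be self-adjoint. Its proof uses variable metrics as in [8] and absorbs relative errors as in [10, 11]. A quantity like $\tau_n$ below is used in [7, Lemma 2.2].

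**Proposition 2.4.** *Let $\Omega$ be nonempty, closed and convex, let mappings $S_n:H\to H$ satisfy* (S1) *and* (S2), *and let $\{\varepsilon_n\}\subset(0,1)$ satisfy* (C1). *Fix $\sigma\in(0,1]$ and let $\mathcal Q$ be the set of self-adjoint operators between $\sigma I$ and $I$. Let $Q\in\mathcal Q$, and let $\Phi:H\to H$ be Lipschitz with $Q^{-1}\Phi$ strongly monotone. Let $\{D_n\}$ be a bounded sequence of bounded linear operators such that:*

(i) *$\sum_{n\in J}\varepsilon_n\|D_n-Q\|\to0$ as $\min J\to\infty$, uniformly over intervals with $E(J)\le1$;*

(ii) *for every $\eta>0$ there is $K_\eta\ge0$ such that each interval $J=\{m,\dots,l\}$ admits $Q_m,\dots,Q_{l+1}\in\mathcal Q$ and $\rho_n\ge0$ with*
$$Q_n\le(1+\rho_n)Q_{n+1}\quad(n\in J),\qquad\sum_{n\in J}\big(\|D_n-Q_n\|^2+\rho_n\big)\le\eta E(J)+K_\eta.$$

*Suppose that, for some constant $M_0$,*
$$x_{n+1}=x_n-D_ng_n-\varepsilon_nv_n,\qquad g_n=x_n-S_nx_n,\qquad\|v_n-\Phi x_n\|\le M_0\|g_n\|.$$
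*Then $\{x_n\}$ converges strongly to the point $x^*\in\Omega$ with $\langle Q^{-1}\Phi x^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.*

*Proof.* Let $\mu>0$ be a modulus of strong monotonicity of $Q^{-1}\Phi$. Put $y_n=x_n-x^*$, $w=Q^{-1}\Phi x^*$ and
$$\tau_n=\max\Big\{0,\,-2\langle w,y_n\rangle-\mu\|y_n\|^2-\frac{\nu\|g_n\|^2}{2\varepsilon_n}\Big\}.$$
We claim that $\tau_n\to0$. Suppose that $\tau_n\ge\tau>0$ along a subsequence. There $\|y_n\|\le2\|w\|/\mu$, $\|g_n\|^2=O(\varepsilon_n)$ and $2\langle w,y_n\rangle\le-\tau$. By (S2), this subsequence of $\{x_n\}$ has a weak cluster point $x\in\Omega$. Then $\langle w,x-x^*\rangle<0$, a contradiction.

Fix $J$ and $\eta$, and take $Q_n,\rho_n$ from (ii). Put
$$\|x\|_n^2=\langle Q_n^{-1}x,x\rangle,\quad V_n=\|y_n\|_n^2,\quad a_n=\|D_n-Q_n\|,\quad d_n=\|D_n-Q\|.$$
Then $\sigma V_n\le\|y_n\|^2\le V_n$. Below, $M\ge1$ denotes constants independent of $n$, $J$ and $\eta$.

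Condition (S1) says that $2\langle g_n,y_n\rangle\ge(1+\nu)\|g_n\|^2$. Hence $\|g_n\|\le2\|y_n\|$ and
$$\|y_n-Q_ng_n\|_n^2=V_n-2\langle g_n,y_n\rangle+\langle Q_ng_n,g_n\rangle\le V_n-\nu\|g_n\|^2.$$
For $y_n'=y_n-D_ng_n$, Young's inequality now gives
$$\|y_n'\|_n^2\le V_n-\nu\|g_n\|^2+Ma_n\|g_n\|\|y_n\|+Ma_n^2\|g_n\|^2\le V_n-\tfrac{3\nu}4\|g_n\|^2+Ma_n^2\|y_n\|^2.$$
Moreover, $\|y'_n\|\le M\|y_n\|$, $\|v_n\|\le M(1+\|y_n\|)$ and $\|Q_n^{-1}-Q^{-1}\|\le\sigma^{-2}(a_n+d_n)$. Replacing $Q_n$ by $Q$, $y_n'$ by $y_n$ and $v_n$ by $\Phi x_n$ in turn, we get
$$\langle Q_n^{-1}v_n,y_n'\rangle\ge\mu\|y_n\|^2+\langle w,y_n\rangle-M(a_n+d_n)(1+\|y_n\|^2)-M\|g_n\|(1+\|y_n\|).$$
Put $\pi_n=\varepsilon_n(\varepsilon_n+a_n+d_n)$. Expanding $y_{n+1}=y_n'-\varepsilon_nv_n$ and using Young's inequality again,
$$\begin{aligned}\|y_{n+1}\|_n^2&\le V_n-\tfrac\nu2\|g_n\|^2-2\mu\varepsilon_n\|y_n\|^2-2\varepsilon_n\langle w,y_n\rangle+Ma_n^2\|y_n\|^2+M\pi_n(1+\|y_n\|^2)\\&\le\exp(-\sigma\mu\varepsilon_n+Ma_n^2+M\pi_n)V_n+M\pi_n+\varepsilon_n\tau_n.\end{aligned}$$
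Since $Q_{n+1}^{-1}\le(1+\rho_n)Q_n^{-1}$, we have $V_{n+1}\le e^{\rho_n}\|y_{n+1}\|_n^2$. With $\pi(J)=\sum_{n\in J}\pi_n$, iteration over $J$ yields
$$\|y_{l+1}\|^2\le e^{M(\eta E(J)+K_\eta+\pi(J))}\Big(\sigma^{-1}e^{-\sigma\mu E(J)}\|y_m\|^2+M\pi(J)+\sum_{n\in J}\varepsilon_n\tau_n\Big).\tag{2.2}$$

Fix this $M$ and take $\eta=\sigma\mu/(2M)$. Put $M'=\sigma^{-1}e^{M(K_\eta+1)}$, and choose $E_0$ with $M'e^{-\sigma\mu E_0/2}\le1/2$. Consider intervals with $E(J)\le E_0+1$. Each splits into a bounded number of intervals with $E\le1$, so $\sum_J\varepsilon_nd_n\to0$ uniformly as $m\to\infty$, by (i). Also $\sum_J\varepsilon_n^2\to0$ and $\sum_Ja_n^2$ is bounded, so $\sum_J\varepsilon_na_n\to0$ by the Cauchy–Schwarz inequality. Thus $\pi(J)\to0$ uniformly, and (2.2) gives
$$\|y_{l+1}\|^2\le M'e^{-\sigma\mu E(J)/2}\|y_m\|^2+o(1)\qquad(m\to\infty)\tag{2.3}$$
uniformly over these intervals.

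Partition $\mathbb N$ into consecutive intervals with $E_0\le E\le E_0+1$, and let $m_j$ be their first elements. By (2.3), $\|y_{m_{j+1}}\|^2\le\frac12\|y_{m_j}\|^2+o(1)$, so $y_{m_j}\to0$. Applying (2.3) to the initial segments of these intervals gives $y_n\to0$. ∎

In the rest of the paper, $\{\varepsilon_n\}\subset(0,1)$ and $\{\delta_n\}\subset[0,1]$. The next lemma records the usual optimality conditions for (1.3).

**Lemma 2.5.** *Problem* (1.3) *has a minimizer with $\min_J\delta_k\le b_n\le\max_J\delta_k$. There are $h_m,\dots,h_{l+1}\in[-1,1]$ with $h_m=h_{l+1}=0$ such that*
$$h_n-h_{n+1}=2(\delta_n-b_n)\quad(m\le n\le l),\qquad h_n(b_n-b_{n-1})=|b_n-b_{n-1}|\quad(m<n\le l).$$

*Proof.* The functional is continuous, convex and coercive, and truncating $b$ to the stated range does not increase it. At a minimizer, zero belongs to the subdifferential. The sum rule gives the equations, with $h_n$ a subgradient of $|\cdot|$ at $b_n-b_{n-1}$. ∎

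On $\mathbb R^2$ put $e_1=(1,0)$ and
$$\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B_0=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\Gamma(s)=\frac{I-(I+s\Theta)^{-1}}4=\frac{s^2I+s\Theta}{4(1+s^2)}.$$
The eigenvalues of $B_0$ are $1/4$ and $3/4$. The following lemma is the key to necessity.

**Lemma 2.6.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\mu\le1/8$, $q_n=1-\mu\varepsilon_n$ and*
$$L_n(s)=q_nI-(q_nI-\delta_nB_0)\Gamma(s).$$
*For every interval $J=\{m,\dots,l\}$ there are real numbers $s_m,\dots,s_l$ such that*
$$L_l(s_l)\cdots L_m(s_m)e_1=\xi e_1,\qquad\xi\ge\exp\big(c_1K(J)-c_2\mu E(J)\big).$$

*Proof.* We first examine one step. We have $L_n(s)=q_n(I-\chi Y_d\Gamma(s))$, where
$$\chi=1-\frac{\delta_n}{2q_n}\in\Big[\frac37,1\Big],\qquad d=\frac{\delta_n}{4q_n-2\delta_n}\in\Big[0,\frac23\Big],\qquad Y_d=\begin{pmatrix}1&-d\\-d&1\end{pmatrix}.$$
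Let $x=(1,t)$ with $|t|\le1/2$. Then
$$x':=x-\chi Y_d\Gamma(s)x=(1,t)+\frac{\chi s}4(-t-d,\,1+dt)+O(s^2).$$
At $s=0$, the slope $x'_2/x'_1$ has derivative $\chi(1+2dt+t^2)/4\ge5/84$ with respect to $s$. By compactness, there is an absolute $s_*\in(0,1/2]$ such that, for $|s|\le s_*$, we have $x_1'>0$ and this derivative is at least $1/20$. Consequently, if $|t|,|t'|\le s_*/40$, there is an $s$ with $|s|\le20|t-t'|$ for which
$$L_n(s)(1,t)=\xi_n(1,t'),\qquad\xi_n>0.$$

To estimate $\xi_n$, let $N_d(x)=x_1^2+2dx_1x_2+x_2^2=\langle Y_{-d}x,x\rangle$. We have $Y_{-d}Y_d=(1-d^2)I$, $N_d(x)\ge(1-d)\|x\|^2$ and $\langle\Gamma(s)x,x\rangle\le s^2\|x\|^2/4$. Hence
$$N_d(x')\ge N_d(x)-2\chi(1-d^2)\langle\Gamma(s)x,x\rangle\ge(1-s^2)N_d(x).$$
Define
$$\psi(b,t)=\frac12\log\Big(1+\frac{bt}{2-b}+t^2\Big).$$
Since $|d-\delta_n/(4-2\delta_n)|\le2\mu\varepsilon_n$ and $\log q_n\ge-2\mu\varepsilon_n$, taking logarithms gives
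$$\log\xi_n\ge\psi(\delta_n,t)-\psi(\delta_n,t')-400(t-t')^2-c_2\mu\varepsilon_n\tag{2.4}$$
with an absolute $c_2>0$. Observe that $\psi(b,0)=0$ and that, on $[0,1]\times[-\frac12,\frac12]$,
$$\frac{\partial^2\psi}{\partial b\,\partial t}=\frac{1-t^2}{(2-b)^2\big(1+\frac{bt}{2-b}+t^2\big)^2}\ge c_0:=\frac3{49}.\tag{2.5}$$

Take $b_n,h_n$ from Lemma 2.5. Put $a_n=\delta_n-b_n$ and $t_n=\rho h_n$, where $\rho=\min\{s_*/40,c_0/1600\}$. At step $n$, choose $s_n$ as above to move the slope from $t_n$ to $t_{n+1}$. Since $t_m=t_{l+1}=0$, the product maps $e_1$ to $\xi e_1$ with $\xi=\prod_J\xi_n$.

The numbers $t_n-t_{n+1}=2\rho a_n$ and $\delta_n-b_n=a_n$ have the same sign. Integrating (2.5) over the corresponding rectangle gives
$$\psi(\delta_n,t_n)-\psi(\delta_n,t_{n+1})\ge\psi(b_n,t_n)-\psi(b_n,t_{n+1})+2c_0\rho a_n^2.$$
Similarly, $t_n(b_n-b_{n-1})=\rho|b_n-b_{n-1}|$ and $\psi(\cdot,0)=0$ give
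$$\sum_{n=m}^l[\psi(b_n,t_n)-\psi(b_n,t_{n+1})]=\sum_{n=m+1}^l[\psi(b_n,t_n)-\psi(b_{n-1},t_n)]\ge c_0\rho\sum_{n=m+1}^l|b_n-b_{n-1}|.$$
Finally, $400(t_n-t_{n+1})^2=1600\rho^2a_n^2\le c_0\rho a_n^2$. Summing (2.4) proves the lemma with $c_1=c_0\rho$. ∎

## 3. Main Results

Given $\{\delta_n\}$ and $\delta\in[0,1]$, we call the remaining data of (1.2) *admissible* if they satisfy (D1), (D2) and the following two conditions.

- **(D3)** $B$ is a bounded self-adjoint operator with $B\ge0$ and $\max\{\delta,\limsup_n\delta_n\}\,\|B\|<1$.
- **(D4)** $A$ is strongly positive with coefficient $\bar\gamma$, $f$ is a contraction with constant $\kappa$, $\gamma>0$, $\gamma\kappa<\bar\gamma$, and $(I-\delta B)^{-1}(A-\gamma f)$ is strongly monotone.

The last requirement in (D4) is automatic when $\delta=0$. It also holds when $A$ is a positive multiple of $I$ and $f$ is constant.

**Theorem 3.1.** *Let $\{\varepsilon_n\}\subset(0,1)$, $\{\delta_n\}\subset[0,1]$ and $\delta\in[0,1]$. The following are equivalent.*

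(a) *For every real Hilbert space, all admissible data and every $x_1$, the sequence* (1.2) *converges strongly to the unique solution of* (1.4).

(b) *Conditions* (C1), (C2) *and* (C3) *hold.*

*Moreover, if* (C3) *fails, then $\{x_n\}$ is unbounded for some $x_1$ and some admissible data on $\ell^2$. In these data $B$ is strongly positive, $f$ is constant, and there are only two nontrivial equilibrium problems, whose resolvent parameters depend on $n$.*

*Proof.* With $g_n=x_n-S_nx_n$, scheme (1.2) reads
$$x_{n+1}=x_n-(I-\delta_nB)g_n-\varepsilon_n\big((A-\gamma f)x_n-Ag_n\big).\tag{3.1}$$
The proof has four steps.

**Step 1. (b) implies (a).** By (D3), after discarding finitely many indices there is $\sigma\in(0,1]$ such that $\delta\|B\|\le1-\sigma$ and $\delta_n\|B\|\le1-\sigma$. We apply Proposition 2.4 with
$$D_n=I-\delta_nB,\qquad Q=I-\delta B,\qquad\Phi=A-\gamma f.$$
Lemma 2.3 gives (S1) and (S2), and (C2) gives (i). For (ii), take $b_n$ from Lemma 2.5 and put
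$$b_{l+1}=b_l,\qquad Q_n=I-b_nB,\qquad\rho_n=\sigma^{-1}\|B\|\,|b_{n+1}-b_n|.$$
Then $Q_n\in\mathcal Q$ and $Q_n\le(1+\rho_n)Q_{n+1}$. The sum in (ii) is at most $\max\{\|B\|^2,\|B\|/\sigma\}K(J)$, so (C3) gives (ii).

In the remaining steps we take $C=H$, $\gamma=1$, $A_i=0$, $N=1$, $\lambda_{n,1}=1/2$, $\alpha_1=3/4$, and $\alpha_n=1/n$ for $n\ge2$. Thus $\omega_1=\omega_2=1/4$. Unless otherwise stated, $G_i=0$ and $r_{n,i}=1$.

**Step 2. (a) implies (C1).** Let $H=\mathbb R$, $A=I$, $B=I/2$, $f\equiv1$ and $x_1=0$. If $T_1=I$, then $x^*=1$ and $1-x_{n+1}=\prod_{k\le n}(1-\varepsilon_k)$. Hence $\sum\varepsilon_n=\infty$. If $T_1=0$, then $x_n\to0$ and $g_n\to0$, so (3.1) gives $\varepsilon_n\to0$.

**Step 3. If (C3) fails, some admissible data give an unbounded sequence.** Suppose that $K(J)-\eta E(J)$ is unbounded above for some $\eta>0$. Removing from $J$ the indices below $m$ lowers $K(J)$ by at most $m$, since a minimizer can be extended to the left as a constant. So $K(J)-\eta E(J)$ is also unbounded above on the intervals contained in any tail of $\mathbb N$.

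Put $\mu=\min\{1/8,c_1\eta/c_2\}$ and $q_n=1-\mu\varepsilon_n$. By Lemma 2.6, there are intervals $J_j=\{m_j,\dots,l_j\}$ with $m_1\ge3$ and $m_{j+1}\ge l_j+2$, and real numbers $s_n$ for $n\in J_j$, such that
$$L_{l_j}(s_{l_j})\cdots L_{m_j}(s_{m_j})e_1=\xi^{(j)}e_1,\qquad\xi^{(j)}\ge4^j.\tag{3.2}$$
The eigenvalues of $q_nI-\delta_nB_0$ are at least $1/8$. Hence we can choose $u_j\in\mathbb R^2$ with $\|u_j\|=2^{-j}$ such that $(q_{m_j-1}I-\delta_{m_j-1}B_0)u_j$ is a multiple of $e_1$. This vector has norm at least $2^{-j-3}$.

For fixed $j$ and controls $\sigma_n,\sigma_n'\ge0$, consider the planar recursion
$$y_1=u_j,\qquad y_{n+1}=q_ny_n-(q_nI-\delta_nB_0)\big(\Gamma(\sigma_n)+\Gamma(-\sigma_n')\big)y_n+\mu\varepsilon_nu_j\quad(n\le l_j).\tag{3.3}$$
For $n<m_j-1$ use the controls $(0,0)$, so that $y_{m_j-1}=u_j$. For $n\in J_j$ use $(\max\{s_n,0\},\max\{-s_n,0\})$, so that the linear part of (3.3) is $L_n(s_n)$.

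At $n=m_j-1$, compare the two choices $(0,0)$ and $(1,1)$. Since $\Gamma(1)+\Gamma(-1)=I/4$, the resulting values of $y_{m_j}$ differ by a multiple of $e_1$ of norm at least $2^{-j-5}$. By (3.2), the resulting values of $y_{l_j+1}$ are at distance at least $2^{j-5}$. So one of the two choices gives $\|y_{l_j+1}\|\ge2^{j-6}$. Fix that choice, and denote the controls by $(\sigma_{n,j},\sigma'_{n,j})$. By continuity, there is $\beta_j>0$ such that
$$\|y_{l_j+1}\|\ge2^{j-7}\tag{3.4}$$
whenever each of these finitely many controls is changed by at most $\beta_j$.

We now define numbers $\zeta_j$ and the resolvent parameters recursively. Put $r_{n,1}=r_{n,2}=1$ outside the intervals $\{m_j-1,\dots,l_j\}$. Once the parameters with $n<m_j-1$ are known, choose $0<\zeta_j\le\min\{1,\beta_j\}$ such that $\zeta_jr_{n,i}\le\beta_j$ for those $n$ and $i=1,2$. Then put
$$r_{n,1}=1+\sigma_{n,j}/\zeta_j,\qquad r_{n,2}=1+\sigma'_{n,j}/\zeta_j\qquad(m_j-1\le n\le l_j).$$
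On the Hilbert direct sum $H=\bigoplus_j\mathbb R^2$ define
$$X=\bigoplus_j\zeta_j\Theta,\quad B=\bigoplus_jB_0,\quad A=\mu I,\quad u=(u_j)_j,\quad f\equiv\mu u,\quad T_1=I,$$
$$G_1(x,y)=\langle Xx,y-x\rangle,\qquad G_2=-G_1.$$
The operator $X$ is bounded, injective and skew-adjoint. Hence $G_1,G_2$ satisfy (A1)–(A4), their resolvents are $(I\pm rX)^{-1}$, and $\Omega=\{0\}$. Since $r_{n,i}\ge1$, $k_i=\infty$ and $\|B\|=3/4$, the data are admissible.

Start from $x_1=u$. The $j$th component of $x_n$ satisfies (3.3) with controls $(\zeta_jr_{n,1},\zeta_jr_{n,2})$, except that the second control is zero at $n=1$. For $n\le l_j$ these controls are within $\beta_j$ of the chosen ones. By (3.4), $\|x_{l_j+1}\|\ge2^{j-7}$ for all $j$. This proves the last assertion of the theorem, and shows that (a) implies (C3).

**Step 4. (a) implies (C2).** By Steps 2 and 3, we may use (C1) and (C3). Take $H=\mathbb R^3$, $B=\operatorname{diag}(\frac14,\frac12,\frac34)$ and $v=(1,1,1)$. By partial fractions, there is $u\in\mathbb R^3$ such that
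$$\varphi(b):=\langle(I-bB)^{-1}u,v\rangle=\frac{(b-\delta)^2}{(1-\frac b4)(1-\frac b2)(1-\frac{3b}4)}\ge(b-\delta)^2\qquad(0\le b\le1).$$
Let $A=I$ and $f\equiv u$, and let $T_1$ be the orthogonal projection onto $\Omega=\mathbb Rv$. Since $\varphi(\delta)=0$, the solution of (1.4) is $0$. Thus $x_n\to0$ by (a).

Let $\Pi=I-T_1$. Then $g_n=\frac12\Pi x_n$, and (3.1) gives
$$g_{n+1}=g_n-\tfrac12\Pi(I-\delta_nB)g_n+O(\varepsilon_n).$$
Since $\frac14I\le I-\delta_nB\le I$, we get $\|g_{n+1}\|\le\frac78\|g_n\|+O(\varepsilon_n)$. By convexity of the square,
$$\|g_{n+1}\|^2\le\tfrac78\|g_n\|^2+O(\varepsilon_n^2).\tag{3.5}$$

Consider intervals $J$ with $E(J)\le1$. All limits below are taken as $\min J\to\infty$ and are uniform in $J$. By (C3), $K(J)$ is bounded. Summing (3.5) gives $\sum_J\|g_n\|^2\to0$.

Take $b_n$ from Lemma 2.5 and put $w_n=(I-b_nB)^{-1}v$. Pairing (3.1) with $w_n$ and using $\langle g_n,v\rangle=0$, we find
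$$\varepsilon_n\varphi(b_n)=\langle x_{n+1}-x_n,w_n\rangle-(\delta_n-b_n)\langle Bg_n,w_n\rangle+\varepsilon_n\langle S_nx_n,w_n\rangle.$$
Sum this over $J$. The vectors $w_n$ are bounded and have total variation $O(K(J))$, so the first sum on the right tends to zero by summation by parts. The second is $O\big((K(J)\sum_J\|g_n\|^2)^{1/2}\big)$ and tends to zero. The third tends to zero because $S_nx_n\to0$.

Therefore $\sum_J\varepsilon_n(b_n-\delta)^2\to0$. Also $\sum_J\varepsilon_n(\delta_n-b_n)^2\le K(J)\max_J\varepsilon_n\to0$. Hence $\sum_J\varepsilon_n(\delta_n-\delta)^2\to0$, and the Cauchy–Schwarz inequality gives (C2). ∎

For the original method of [4] we obtain the following.

**Corollary 3.2.** *Assume* (D1) *and* (D2) *with $r_{n,i}=r_i\in(0,2k_i)$. Let $A$ be strongly positive with coefficient $\bar\gamma$, let $f$ be a contraction with constant $\kappa$, and let $\gamma>0$ satisfy $\gamma\kappa<\bar\gamma$. Let $B\ge0$ be any bounded self-adjoint operator. Suppose that* (C1) *holds, that $\delta_n\to0$, and that some real sequence $\{b_n\}$ satisfies*
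$$(\delta_n-b_n)^2+|b_{n+1}-b_n|\le\eta_n\varepsilon_n+\eta_n',\qquad\eta_n\to0,\quad\sum_n|\eta_n'|<\infty.\tag{3.6}$$
*Then* (1.2) *converges strongly to the solution of* (1.1). *Each of the following implies* (3.6):
$$\sum_n|\delta_{n+1}-\delta_n|<\infty;\qquad|\delta_{n+1}-\delta_n|=o(\varepsilon_n);\qquad\sum_n\delta_n^2<\infty;\qquad\delta_n^2=o(\varepsilon_n).\tag{3.7}$$

*Proof.* With $\delta=0$, the data are admissible and (C2) holds. Using $\{b_n\}$ in (1.3) gives (C3). For (3.7), take $b_n=\delta_n$ or $b_n=0$. ∎

The two $o$-conditions in (3.7) cannot be weakened to $O$-conditions, even if both are imposed together.

**Theorem 3.3.** *Let $0<p<1$ and $\varepsilon_n=n^{-p}/8$. There are a sequence $\{\delta_n\}\subset[0,1]$ with*
$$\delta_n^2+|\delta_{n+1}-\delta_n|=O(\varepsilon_n),$$
*data on $\ell^2$ satisfying all hypotheses of Corollary 3.2 other than* (3.6), *and a point $x_1$ for which $\{x_n\}$ is unbounded. One can take $r_i=1$ and constant $\lambda_{n,k}$.*

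*Proof.* Use $H$, $B$, $T_1$, $G_1$ and $\alpha_n$ as in Step 3, with $\zeta_j=4\theta_j$ to be chosen. Now let $G_2=0$, $r_{n,i}=1$, $A=I$ and $f=0$. With $q_n=1-\varepsilon_n$ and $\theta=\theta_j$, the $j$th component of $x_n$ satisfies
$$y_{n+1}=q_n\big(I-(I-\delta_nq_n^{-1}B_0)\Gamma(4\theta)\big)y_n.$$
For small $\theta$ these matrices are invertible, and $\Gamma(4\theta)=\theta\Theta+O(\theta^2)$. Writing $y_n=\|y_n\|(\cos\phi_n,\sin\phi_n)$, we obtain, with absolute implied constants,
$$\phi_{n+1}-\phi_n=\theta\big(1+O(\delta_n+\theta)\big),\qquad\log\frac{\|y_{n+1}\|}{\|y_n\|}=-\frac{\delta_n\theta}4\cos2\phi_n+O(\theta^2+\varepsilon_n).\tag{3.8}$$
If $\theta=m^{-p/2}$, the last error terms, summed in absolute value over $n\le3m$, are at most $M_pm^{1-p}$, where $M_p$ depends only on $p$. Put $\Lambda=8(M_p+2)$.

We define $\delta_n$ on successive blocks and set it to zero between them. At stage $j$, take $m$ large and beyond the preceding blocks, and put $\theta=m^{-p/2}$. By invertibility, we can choose $y_1$ with $\|y_1\|=2^{-j}$ such that $\phi_m=0$. Define recursively
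$$\delta_n=\Lambda\theta(1-\cos2\phi_n)\qquad(m\le n<l),$$
where $l$ is the first index with $l\ge2m$ and $\operatorname{dist}(\phi_l,\pi\mathbb Z)\le2\theta$.

For large $m$, on this block we have $\delta_n\le1$ and $\phi_{n+1}-\phi_n=\theta+O(\Lambda\theta^2)\in[\theta/2,2\theta]$. Thus $l=2m+O(1/\theta)\le3m$ and $\phi_l=(1+o(1))\theta m\to\infty$ as $m\to\infty$. Comparison with an integral gives
$$\sum_{n=m}^{l-1}\theta(\cos^22\phi_n-\cos2\phi_n)=\int_0^{\phi_l}(\cos^22\phi-\cos2\phi)\,d\phi+O(\Lambda\theta^2m)=\big(\tfrac12+o(1)\big)\theta m.$$
The preceding blocks are fixed, so $\theta\sum_{n<m}\delta_n\to0$. Summing (3.8) over $1\le n<l$ now yields
$$\log\frac{\|y_l\|}{\|y_1\|}\ge\Big(\frac\Lambda8-M_p+o(1)\Big)m^{1-p}\ge m^{1-p}$$
for large $m$. Fix $m$ so large that $\|y_l\|\ge2^j$. The initial components define a point $x_1\in H$, and its orbit is unbounded.

On the block, $\delta_n^2\le4\Lambda^2\theta^2$, and consecutive values of $\delta_n$ differ by at most $4\Lambda\theta^2$. At its ends, $\delta_m=0$ and $\delta_{l-1}=O(\Lambda\theta^3)$. Since $\theta^2\le24\varepsilon_n$ for $n\le3m$, the stated bound on $\{\delta_n\}$ follows. ∎

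**Remark 3.4.** Theorem 3.1 of [4] requires $B$ to be strongly positive with coefficient $\bar\beta>2\|B\|+\|B\|^2$. This is impossible for $H\ne\{0\}$, since $\bar\beta\le\|B\|$.

Deleting that inequality does not repair the statement, because its control conditions allow a small constant $\delta_n\equiv\delta>0$. Take $H=C=\mathbb R^2$, $B=B_0$, $A=I$, $\gamma f\equiv(0,1)$, $G_i=0$, $A_i=0$ and $N=1$, and let $T_1$ be the projection onto $\mathbb Re_1$. By our Theorem 3.1 the limit is $(\delta/(4-2\delta),0)$, whereas (1.1) has the solution $(0,0)$.

The proof in [4] uses $\delta_n\to0$. Under that assumption, Corollary 3.2 gives the intended conclusion for every positive self-adjoint $B$. It needs no variation condition on $\varepsilon_n$ or $\lambda_{n,k}$ and no common lower bound on the $r_i$.

**Remark 3.5.** Let
$$\varepsilon_n=\frac1{n+1},\qquad\delta_n=\frac1{2\log(n+2)}+\frac{1+(-1)^n}{4\sqrt{n\log(n+2)}}.$$
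All four conditions in (3.7) fail, and both one-sided variations of $\{\delta_n\}$ are infinite. So this choice meets neither the summability conditions used in [8, 9] nor the error conditions used in [10, 11]. Nevertheless (3.6) holds with $b_n=1/(2\log(n+2))$.

## 4. Application to Multiobjective Optimization

Let $h_i:C\to\mathbb R$, $i\ge1$, be convex and lower semicontinuous. Assume that the set
$$\Omega=\bigcap_{i=1}^\infty\operatorname*{argmin}_Ch_i$$
is nonempty. Each of its points solves the problem of minimizing all the $h_i$ simultaneously on $C$. For $u,x_1\in H$, define
$$\begin{aligned}z_n&=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\operatorname*{argmin}_{y\in C}\Big\{h_i(y)+\frac{\|y-x_n\|^2}{2r_{n,i}}\Big\},\\x_{n+1}&=\varepsilon_nu+\delta_nBx_n+\big((1-\varepsilon_n)I-\delta_nB\big)z_n.\end{aligned}\tag{4.1}$$

**Corollary 4.1.** *Let $1=\alpha_0>\alpha_1>\cdots>0$ and $\inf_nr_{n,i}>0$ for each $i$. Assume* (C1)–(C3) *and* (D3). *Then* (4.1) *converges strongly to the unique minimizer of $\langle(I-\delta B)^{-1}(x-u),x-u\rangle$ over $\Omega$.*

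*Proof.* The bifunctions $G_i(x,y)=h_i(y)-h_i(x)$ satisfy (A1)–(A4). Their equilibrium points are the minimizers of $h_i$ on $C$, and their resolvents are the proximal mappings in (4.1). Apply Theorem 3.1 with $A_i=0$, $N=1$, $T_1=I$, $A=I$, $\gamma=1$ and $f\equiv u$. Then (1.4) is the optimality condition for the stated minimization problem. ∎

## References

[1] G. Marino and H.-K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 318 (2006), 43–52.

[2] S. Takahashi and W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces, *J. Math. Anal. Appl.* 331 (2007), 506–515.

[3] V. Colao, G. Marino and H.-K. Xu, An iterative method for finding common solutions of equilibrium and fixed point problems, *J. Math. Anal. Appl.* 344 (2008), 340–352.

[4] S. Wang and B. Guo, Strong convergence of a new iterative method for infinite family of generalized equilibrium and fixed-point problems of nonexpansive mappings in Hilbert spaces, *Fixed Point Theory Appl.* 2011, Article ID 392741.

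[5] K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.* 2014, Article 17.

[6] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable W-mapping systems, arXiv:2612.42517.

[7] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454.

[8] P. L. Combettes and B. C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Anal.* 78 (2013), 17–31.

[9] L. E. Glaudin, Variable metric algorithms driven by averaged operators, arXiv:1807.04027.

[10] D. Han and B. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.* 263 (2001), 343–354.

[11] C. Tian and F. Wang, The contraction-proximal point algorithm with square-summable errors, *Fixed Point Theory Appl.* 2013, Article 93.

[12] L. I. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, *Physica D* 60 (1992), 259–268.

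[13] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
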